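\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Sym}{\mathbb{S}^{n\times n}}

\begin{document}
\title{Self-concordance is NP-hard: a proof by one eigenvalue estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lim's theorem that testing a cubic polynomial for
self-concordance at a point is intractable. It rests on a single crude bound
for the eigenvalues of a symmetric matrix.
\end{abstract}
\maketitle

\section{Introduction}

In the theory of Nesterov and Nemirovskii \cite{NN}, interior-point methods
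owe their polynomial complexity to self-concordance, a bound on the third
derivative of a convex function in terms of the second. Lim
\cite[Theorem~5.3]{Lim} proved that checking this bound for a cubic polynomial
at the origin is NP-hard under Cook reduction and co-NP-hard under Karp
reduction. This holds for each fixed rational value of the parameter, even if
the polynomial is known to be convex near the origin. We prove the same
theorem here by a shorter route.

Lim's argument, which builds on one of Nesterov \cite{N}, computes the maximum
of a cubic form over a sphere exactly. This takes three sharp optimizations:
the Motzkin--Straus Theorem \cite{MS}, the equality case of Cauchy--Schwarz to
bring in edge variables, and the best division of the norm between vertex and
edge variables. Nesterov's formula is also behind the hardness of the
symmetric spectral norm \cite{HL} and of hyperbolicity of cubics \cite{Sa}.
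Another cubic formula for the clique number, due to S\'os and Straus, needs a
weight-shifting argument followed by a sharp inequality; see \cite{Sn}.

Our proof has none of these steps, because it does not need to find a maximum.
The cubic form is always $\tr X^{3}$, the sum of the cubed eigenvalues of a
symmetric matrix, and an instance of \textsc{set splitting} is stored in the
Hessian. If self-concordance fails, some eigenvalue is large, and the signs of
its eigenvector solve the instance. The only results we quote for this are the
spectral theorem and the NP-completeness of \textsc{set splitting}. The
coefficients are small rational numbers, so the cube root used in \cite{Lim}
is not needed either. The same estimate gives Lim's results on approximation
and on second-order self-concordance.

The ingredients have precedents. The inequality
$\lvert\tr X^{3}\rvert\leq(\tr X^{2})^{3/2}$ is the classical reason that
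$-\log\det$ is self-concordant \cite[Proposition~5.4.5]{NN}, and we exploit
the fact that it is nearly tight only near rank one. Finding a rank-one matrix
subject to linear constraints is a well-known hard problem \cite{BFS}, whose
links with tensor norms and traces of powers are discussed by Harrow and
Montanaro \cite{HM}. Lai, Lim, and Ye \cite{LLY} show that quadratic
optimization over rank-one projections is hard, by way of \cite{MS,N}.
Majumdar \cite{M} uses squared constraints as penalties in a quartic form. The
expression $s_{i}s_{j}+s_{j}s_{k}+s_{k}s_{i}$ is familiar from semidefinite
relaxations of \textsc{set splitting} \cite{AE}. What we contribute is the
reduction that combines these ideas, and its analysis in Lemma~\ref{lem:gap}.

\section{Self-concordance in terms of traces}

We use the normalization of \cite{Lim}.

\begin{definition}[Nesterov--Nemirovskii]
Let $\sigma>0$. A $C^{3}$ function $f$ on an open convex set
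$\Omega\subseteq\mathbb{R}^{N}$ is \textbf{self-concordant} at $x\in\Omega$
with parameter $\sigma$ if $\nabla^{2}f(x)$ is positive semidefinite and
\begin{equation}\label{eq:sc}
[\nabla^{3}f(x)(h,h,h)]^{2}\leq4\sigma[\nabla^{2}f(x)(h,h)]^{3}
\qquad\text{for all }h\in\mathbb{R}^{N}.
\end{equation}
\end{definition}

Our variable will range over the space $\Sym$ of real symmetric matrices
$X=[x_{ij}]$. The coordinates $x_{ij}$, $i\leq j$, identify this space with
$\mathbb{R}^{n(n+1)/2}$. We write $\lVert X\rVert=(\sum_{i,j}x_{ij}^{2})^{1/2}$
for the Frobenius norm. Given $\gamma>0$ and a quadratic form $Q$ with
$Q(X)\geq\lVert X\rVert^{2}$, consider the cubic polynomial
\begin{equation}\label{eq:f}
f(X)=\gamma\Bigl(\frac{1}{2}Q(X)+\frac{1}{3}\tr X^{3}\Bigr).
\end{equation}
Its derivatives are
\begin{equation}\label{eq:der}
\nabla^{2}f(X)(H,H)=\gamma\bigl(Q(H)+2\tr(XH^{2})\bigr),\qquad
\nabla^{3}f(X)(H,H,H)=2\gamma\tr H^{3}.
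\end{equation}
As $\lvert\tr(XH^{2})\rvert\leq\lVert X\rVert\lVert H\rVert^{2}\leq\lVert
X\rVert Q(H)$, the function $f$ is convex on the ball $\lVert X\rVert<1/2$. At
the origin, \eqref{eq:sc} reads $(\tr H^{3})^{2}\leq\sigma\gamma Q(H)^{3}$. By
homogeneity, $f$ is therefore self-concordant at the origin if and only if
\begin{equation}\label{eq:test}
(\tr H^{3})^{2}\leq\sigma\gamma\qquad\text{whenever }Q(H)=1.
\end{equation}

\section{Bounding a cubic form over an ellipsoid}

Let $T$ be a set of triples $(i,j,k)\in\{1,\dots,n\}^{3}$. We say that
$s\in\{-1,1\}^{n}$ \textit{splits} $T$ if no triple in $T$ has
$s_{i}=s_{j}=s_{k}$, and that $T$ is \textit{splittable} if there is such an
$s$. For $t=(i,j,k)\in T$, define the linear form
\[
\ell_{t}(X)=\tr X+n(x_{ij}+x_{jk}+x_{ki}).
\]
This is a sum of $4n$ entries of $X$, counted with repetition, so
$\lvert\ell_{t}(X)\rvert\leq4n\lVert X\rVert$. Put
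\begin{equation}\label{eq:Q}
Q(X)=\lVert X\rVert^{2}+\sum_{t\in T}\ell_{t}(X)^{2},\qquad
\rho=1-\frac{1}{50n^{2}}.
\end{equation}

\begin{lemma}\label{lem:gap}
With $Q$ and $\rho$ as in \eqref{eq:Q}, the following hold.
\begin{enumerate}[\upshape(i)]
\item If $T$ is splittable, then there is a rank-one orthogonal projection $H$
on which every $\ell_{t}$ vanishes. In particular $Q(H)=\tr H^{3}=1$.
\item If $T$ is not splittable, then every $H\in\Sym$ with $Q(H)=1$ has all
its eigenvalues in $[-\rho,\rho]$. In particular
$\lvert\tr H^{3}\rvert\leq\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s$ split $T$ and take $H=ss^{\top}/n$. Three signs that are not all
equal satisfy $s_{i}s_{j}+s_{j}s_{k}+s_{k}s_{i}=-1$, so $\ell_{t}(H)=1-1=0$
for all $t\in T$.

(ii) Let $Hu=\lambda u$ with $u^{\top}u=1$, and define $d\geq0$ by
\[
d^{2}=\lVert uu^{\top}-H\rVert^{2}+\sum_{t\in T}\ell_{t}(H)^{2}
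=1-2u^{\top}Hu+Q(H)=2-2\lambda.
\]
The signs of $u$, with zero counted as positive, do not split $T$. So some
$t=(i,j,k)\in T$ has $u_{i}u_{j},\,u_{j}u_{k},\,u_{k}u_{i}\geq0$, and for this
triple
\[
1\leq\ell_{t}(uu^{\top})=\ell_{t}(uu^{\top}-H)+\ell_{t}(H)\leq4nd+d\leq5nd.
\]
Thus $\lambda=1-d^{2}/2\leq\rho$. Applying this to $-H$ gives
$\lambda\geq-\rho$. Finally, summing over the eigenvalues of $H$, we get
$\lvert\tr H^{3}\rvert\leq\rho\sum_{i}\lambda_{i}^{2}=\rho\lVert
H\rVert^{2}\leq\rho$.
\end{proof}

\section{The complexity theory we need}

We work in the Turing model, and a polynomial is given by its list of rational
coefficients. A \textit{Karp reduction} is a polynomial-time map between
instances that preserves the answer. A \textit{Cook reduction} is a
polynomial-time algorithm for one problem with an oracle for the other. We
reduce from the following problem.

\begin{problem}[\textsc{set splitting}]\label{prob:split}
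Given $T\subseteq\{1,\dots,n\}^{3}$, is $T$ splittable?
\end{problem}

Since an index may be repeated within a triple, this asks whether a family of
sets of size at most three can be two-colored with no set monochromatic. It is
a classical NP-complete problem, also called monotone not-all-equal
\textsc{3sat}; see \cite{Lo,Sc} and \cite[Problem~SP4]{GJ}. Unused indices may
be deleted, so we assume that $1\leq n\leq3\lvert T\rvert$.

\section{Hardness of deciding self-concordance}

Fix a rational $\sigma>0$. Given $T$, take $Q$ and $\rho$ from \eqref{eq:Q}
and let $f$ be the cubic \eqref{eq:f} with $\gamma=\rho/\sigma$, that is,
\begin{equation}\label{eq:red}
f(X)=\frac{\rho}{\sigma}\Bigl(\frac{1}{2}\tr X^{2}
+\frac{1}{2}\sum_{t\in T}\ell_{t}(X)^{2}+\frac{1}{3}\tr X^{3}\Bigr).
\end{equation}
Its coefficients can be written down in polynomial time. They are rational,
with numerators and denominators bounded by a polynomial in $n$.

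By \eqref{eq:test}, $f$ is self-concordant at the origin exactly when
$(\tr H^{3})^{2}\leq\rho$ on the ellipsoid $Q(H)=1$. By Lemma~\ref{lem:gap},
the left-hand side takes the value $1>\rho$ if $T$ is splittable, and never
exceeds $\rho^{2}<\rho$ otherwise. Hence
\[
f\text{ is self-concordant at the origin}\quad\Longleftrightarrow\quad
T\text{ is not splittable}.
\]
So $T\mapsto f$ is a Karp reduction from the complement of
Problem~\ref{prob:split}. Negating the answer makes it a Cook reduction from
Problem~\ref{prob:split} itself. This completes the proof of the main theorem.

\begin{theorem}[Lim]\label{thm:main}
For each fixed rational $\sigma>0$, it is co-NP-hard under Karp reduction, and
NP-hard under Cook reduction, to decide if a cubic polynomial with rational
coefficients is self-concordant at the origin with parameter $\sigma$. This
remains so for polynomials that are convex in a neighborhood of the origin.
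\end{theorem}

The rest of the article collects by-products. First, the instances in
\cite{Lim} have a scalar Hessian at the origin, and we can arrange this too.
Let $P$ be the orthogonal projection of $\mathbb{R}^{n\times n}$ onto the
subspace of symmetric matrices on which every $\ell_{t}$ vanishes. It is
rational, and Gaussian elimination computes it in polynomial time. The
polynomial $\gamma(\frac{1}{2}\lVert Y\rVert^{2}+\frac{1}{3}\tr[(PY)^{3}])$ on
$\mathbb{R}^{n\times n}$ has Hessian $\gamma I$ at the origin. It is
self-concordant there if and only if
$(\tr[(PH)^{3}])^{2}\leq\rho\lVert H\rVert^{6}$ for all $H$. If $T$ is
splittable, this fails by Lemma~\ref{lem:gap}(i). Otherwise it holds by
Lemma~\ref{lem:gap}(ii), since
$Q(PH)=\lVert PH\rVert^{2}\leq\lVert H\rVert^{2}$.

Second, the room between $\rho^{2}$ and $\rho$ lets us pass from a point to an
open set.

\begin{corollary}
The hardness in Theorem~\ref{thm:main} also holds for deciding
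self-concordance at every point of the ball
$\Omega=\{X\in\Sym:\lVert X\rVert<1/(300n^{2})\}$.
\end{corollary}

\begin{proof}
Let $f$ be as in \eqref{eq:red}. If $T$ is splittable, \eqref{eq:sc} fails at
the origin. Suppose it is not, and let $X\in\Omega$. Then
$(1-2\lVert X\rVert)^{3}\geq1-6\lVert X\rVert\geq\rho$, so \eqref{eq:der} and
Lemma~\ref{lem:gap}(ii) give
\[
4\sigma[\nabla^{2}f(X)(H,H)]^{3}\geq4\sigma\gamma^{3}\rho\,Q(H)^{3}
=4\gamma^{2}\rho^{2}Q(H)^{3}\geq[\nabla^{3}f(X)(H,H,H)]^{2}.\qedhere
\]
\end{proof}

\section{Hardness of approximating the optimal parameter}

Let $\sigma_{\mathrm{opt}}$ be the least $\sigma$ for which \eqref{eq:sc}
holds at the origin. The next statement, that there is no fully polynomial
time approximation scheme for it, corresponds to \cite[Corollary~6.2]{Lim}.

\begin{corollary}[Lim]
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm takes a rational cubic with
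positive definite Hessian at the origin and a rational $\varepsilon>0$, and
returns a number in
$[(1-\varepsilon)\sigma_{\mathrm{opt}},\sigma_{\mathrm{opt}}]$ in time
polynomial in the input size and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Take \eqref{eq:f} with $\gamma=1$ and $Q$ from \eqref{eq:Q}, so that
$\sigma_{\mathrm{opt}}=\max_{Q(H)=1}(\tr H^{3})^{2}$. Let
$\varepsilon=1/(50n^{2})$. By Lemma~\ref{lem:gap}, the output is at least
$\rho$ if $T$ is splittable and at most $\rho^{2}$ if not.
\end{proof}

\section{Hardness of deciding second-order self-concordance}

\begin{definition}[Jarre \cite{J}]
Let $\tau>0$. A $C^{4}$ function $g$ is \textbf{self-concordant of order two}
at $x$ with parameter $\tau$ if $\nabla^{2}g(x)$ is positive semidefinite and
$\nabla^{4}g(x)(h,h,h,h)\leq6\tau[\nabla^{2}g(x)(h,h)]^{2}$ for all $h$.
\end{definition}

Because Lemma~\ref{lem:gap} controls eigenvalues, we need only change the
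exponent. With $Q$ and $\rho$ from \eqref{eq:Q}, let
\[
g(X)=\frac{\rho}{\tau}\Bigl(\frac{1}{2}Q(X)+\frac{1}{4}\tr X^{4}\Bigr).
\]
This is convex on all of $\Sym$, as $\tr X^{4}$ is the fourth power of the
Schatten $4$-norm. At the origin, Jarre's condition says that
$\tr H^{4}\leq\rho$ whenever $Q(H)=1$. If $T$ is splittable, the projection in
Lemma~\ref{lem:gap}(i) violates it. If not, Lemma~\ref{lem:gap}(ii) gives
$\tr H^{4}\leq\rho^{2}\lVert H\rVert^{2}\leq\rho$. We have recovered
\cite[Theorem~7.2]{Lim}.

\begin{theorem}[Lim]
For each fixed rational $\tau>0$, it is co-NP-hard under Karp reduction, and
NP-hard under Cook reduction, to decide if a convex quartic polynomial with
rational coefficients is self-concordant of order two at the origin with
parameter $\tau$.
\end{theorem}

\section{Conclusion}

The forms $\frac{1}{3}\tr X^{3}$ and $\frac{1}{4}\tr X^{4}$ are the cubic and
quartic Taylor terms of $-\log\det(I-X)$, the standard barrier of semidefinite
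programming. Testing self-concordance at a point is thus hard even when the
third derivative is a multiple of this familiar one, and all the combinatorial
data lie in the Hessian.

\end{document}
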